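# Inference Capacity of Cooperative Control on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for inferring a cooperative control law from one noisy trajectory leave open how much of the network such a trajectory can reveal. We answer this question for $N$ identical linear agents reaching consensus on an undirected weighted graph whose nonzero Laplacian eigenvalues lie in $[a,b]$. For controllable and observable single-input agents that are stable over this interval, the answer is governed by the Green capacity $C$ of the root locus. At a large signal-to-noise ratio $\rho$, every network is statistically indistinguishable from a reweighted subnetwork with at most $(1+o(1))(Nk-k^2/2)$ edges, where $k=\min\{N,C\ln\rho\}$. For fast sampling and $\ln N=o(\ln\rho)$, this count is asymptotically sharp among competitors with spectrum in a fixed stable interval. Beyond the threshold $C\ln\rho=N$, and again for fast sampling, least squares over a compact model class recovers both the agent and the graph, for suitable spectra and Gaussian initial states. Finally, linear quadratic (LQ) optimality limits what can be revealed. For LQ-optimal agents of order $n$ with any number of inputs, the upper bound holds with $C$ replaced by an explicit constant below $2\pi^{-2}n\ln(8b/a)$, and this constant is attained. Without optimality, $C$ is unbounded already for $n=2$.

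## I. Introduction

A networked dynamical system (NDS) under state-feedback cooperative control is specified by nodal matrices $(A,B)$, a gain $K$ and a Laplacian $L$. Li, He and Dimarogonas [1] proposed to infer these components, together with an LQ cost that explains them, from noisy samples of a single unforced trajectory. This paper studies the limits of that task.

### A. Motivations

Once the agents agree, their motion no longer depends on the graph. All evidence about the edges is therefore contained in one transient, and extending the record eventually stops helping.

Two questions follow. How many edges can this transient certify, and which property of the agent determines the number? Moreover, [1] uses LQ optimality to interpret the inferred controller. Does optimality also affect how much can be inferred?

### B. Related Works

Conditions for topology identifiability from exact data are given in [2], [3]. The closest observation to ours is due to Prasse and Van Mieghem [4]. They found that network trajectories are often nearly low-dimensional, so that very different surrogate graphs reproduce them. To our knowledge, neither a sharp edge count nor the role of LQ optimality has been established.

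Approximate low dimension is classically explained by rational approximation. The relevant results include eigenvalue decay for Lyapunov equations [5], [6] and the relation between widths, Blaschke products and capacity [7], [8]. We use these tools, together with Kalman's gain margin argument [9] and its cooperative version [10].

We also build on spectral sparsification [11] by partial coloring [12]. The constrained coloring theorem of Lau, Wang and Zhou [13] leads to $O(r+N/\epsilon^2)$ edges under $r$ linear constraints. A sharp threshold needs coefficient one in front of $r$, which we obtain from a variational form of their barrier argument. A constraint count like ours appears in [14] for subgraphs that preserve low eigenpairs.

### C. Contributions

All results concern undirected graphs with nonnegative weights.

- For controllable and observable single-input agents, we bound the number of certifiable edges through the capacity of the root locus (Theorem 1). We match the bound for fast sampling, superpolynomial signal-to-noise ratio, and competitors with spectrum in a fixed stable interval (Theorem 2).
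- For the same agents, we prove recovery beyond the resulting threshold, with the agent known only to lie in a compact class. This result needs suitable spectra, Gaussian initial states and fast sampling (Theorem 3).
- For LQ-optimal agents with any number of inputs, we give a nonasymptotic bound whose leading constant depends only on $n$ and $b/a$ (Theorem 4). We exhibit agents that attain this constant (Theorem 5).

Section II formulates the problem. Section III determines the inference capacity, and Section IV treats LQ optimality. Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Graph Basics and Notations

For a compact interval $J\subset(0,\infty)$, let $\mathcal L_N(J)$ be the set of Laplacians of undirected weighted graphs on $N$ nodes whose spectrum on $\mathbf 1^\perp$ lies in $J$. A Laplacian $L'$ is an *$\epsilon$-subnetwork* of $L$ if all its edges are edges of $L$ and $(1-\epsilon)L\preceq L'\preceq(1+\epsilon)L$.

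Every list $0<\lambda_1\le\dots\le\lambda_{N-1}$ is the nonzero spectrum of a Laplacian, by a standard construction. Let $\Pi_j$ be the orthogonal projection onto the zero-sum vectors supported on the first $j$ nodes. Then
$$\lambda_1\Pi_N+\sum_{i=2}^{N-1}(\lambda_i-\lambda_{i-1})\Pi_{N+1-i}\tag{1}$$
has this spectrum, and all its weights are at least $\lambda_1/N$.

Put $\psi(N,k)=Nk-k^2/2$ for $0\le k\le N$, and $\psi(N,k)=N^2/2$ for $k\ge N$. This function is nondecreasing and concave in $k$.

For signals on $[0,\infty)$, $\|f\|_2$ is the $L^2$ norm and $\|f\|_{H^1}^2=\|f\|_2^2+\|\dot f\|_2^2$. Matrix-valued signals carry the Frobenius norm. For a sampling period $\tau$,
$$\|f\|_\tau^2:=\sum_{j\ge0}\|f(j\tau)\|^2\le(1+1/\tau)\|f\|_{H^1}^2.\tag{2}$$
The letter $c$ denotes positive constants that may depend on the agent, the spectral interval and $\tau$, but not on $N$ or the noise level.

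Let $\chi(s,s')=|s-s'|/|s+\bar s'|$. The *Green capacity* of a compact set $E$ in the open left or right half-plane is defined by
$$\frac1{\operatorname{cap}E}=\min_\nu\iint\ln\frac1{\chi(s,s')}\,d\nu(s)\,d\nu(s'),$$
where $\nu$ ranges over probability measures on $E$. We use four classical facts [6]–[8].

- **(F1)** If $\operatorname{cap}E>0$, any $k$ points $s_j$ of the half-plane satisfy $\max_{s\in E}\prod_j\chi(s,s_j)\ge e^{-k/\operatorname{cap}E}$. Suitable points achieve $e^{-k/\operatorname{cap}E+o(k)}$.
- **(F2)** Capacity is continuous along decreasing sequences of compact sets.
- **(F3)** For $E=[\alpha,\alpha']\subset(0,\infty)$, $\operatorname{cap}E=2\mu(\alpha/\alpha')/\pi^2$, where $\mu(x)\le\ln(4/x)$ is the Grötzsch ring function. For every $k$ there are $p_1,\dots,p_k>0$ with $\prod_j\chi(s,p_j)\le2e^{-k/\operatorname{cap}E}$ on $E$.
- **(F4)** For points in the left half-plane, the $L^2$ distance from $e^{st}$ to the span of $e^{s_1t},\dots,e^{s_kt}$ is $|2\operatorname{Re}s|^{-1/2}\prod_j\chi(s,s_j)$. Repeated points contribute the functions $t^le^{s_jt}$.

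### B. System Modeling

As in [1], the global state obeys
$$\dot x=A_cx,\qquad A_c=I_N\otimes A-L\otimes F,\qquad F=BK,$$
with $A\in\mathbb R^{n\times n}$ and $B,K^\top\in\mathbb R^{n\times m}$. Let $L\in\mathcal L_N(J)$, where $J=[a,b]$ and $\kappa=b/a>1$.

We assume that $M_\lambda=A-\lambda F$ is Hurwitz for all $\lambda\in J$, so consensus is reached. Fix a compact interval $J^+\subset(0,\infty)$, containing $J$ in its interior, on which $M_\lambda$ remains Hurwitz.

The average state obeys $\dot{\bar x}=A\bar x$ for every graph. Let $X(t)\in\mathbb R^{N\times n}$ have rows $(x_i-\bar x)^\top$, and put $Y=XK^\top$. Then
$$\dot X=XA^\top-LXF^\top,\qquad X=\sum_{i=1}^{N-1}v_iz_i^\top,\qquad z_i(t)=e^{tM_{\lambda_i}}\xi_i,\tag{3}$$
where $(\lambda_i,v_i)$ are orthonormal eigenpairs of $L$ on $\mathbf 1^\perp$ and $\xi_i=X(0)^\top v_i$.

### C. Observation Modeling and Problem of Interest

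The observer receives $y(j)=x(j\tau)+\sigma\upsilon(j)$ for all $j\ge0$, with independent standard Gaussian vectors $\upsilon(j)$. We write $\mathrm{SNR}=\|x(0)\|/\sigma$.

**Definition 1.** A Laplacian $L'$ is a *$\rho$-twin* of $(L,x(0))$ if its trajectory $x'$, with the same agent and initial state, satisfies $\|x'-x\|_\tau\le\|x(0)\|/\rho$.

The Kullback–Leibler divergence between the two infinite records is $\|x'-x\|_\tau^2/(2\sigma^2)$. By Pinsker's inequality, the two error probabilities of any test between $L$ and a $\rho$-twin sum to at least $1-\mathrm{SNR}/(2\rho)$. This holds even if the agent and $x(0)$ are known.

An observer with $\mathrm{SNR}\ll\rho$ thus cannot certify more edges than the sparsest $\rho$-twin has. Our problem is to determine that number. The answer depends on $\rho$ only logarithmically, so a constant factor between $\rho$ and the SNR does not affect its leading term.

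**Remark 1.** Twins have mutually absolutely continuous observation laws, so no estimator is almost surely consistent for two distinct twins. This conflicts with the stable case of [1, Theorem 1]. The proof there inverts the limit of the noise-corrected sample covariance, which is $x(\infty)x(\infty)^\top$ and has rank at most one. We do not use that theorem.

## III. Determine the Inference Capacity

In this section $m=1$, $(A,B)$ is controllable and $(K,A)$ is observable. Define the root locus and its capacity by
$$\mathcal R=\bigcup_{\lambda\in J}\operatorname{spec}M_\lambda,\qquad C=\operatorname{cap}\mathcal R.$$
The set $\mathcal R$ is compact and contains an arc, so $0<C<\infty$. We first construct sparse twins, then show that their size is optimal, and finally turn to recovery.

### A. Sparse Twins

We begin by deleting edges without changing the action of $L$ on a given subspace.

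**Lemma 1.** *Let $L$ be the Laplacian of a connected graph, let $V\subset\mathbf 1^\perp$ have dimension at most $k$, and let $0<\epsilon\le1/4$. There is an $\epsilon$-subnetwork $L'$ with $(L'-L)V=0$ and at most*
$$\Big(\sqrt{\psi(N,k)}+200\sqrt N/\epsilon\Big)^2\tag{4}$$
*edges.*

*Proof.* Put $d=N-1$. For a symmetric operator on $\mathbf 1^\perp$, vanishing on a subspace of dimension $k_0\le k$ imposes $dk_0-k_0(k_0-1)/2\le r:=\psi(N,k)$ linear conditions.

First, we describe one round of deletion. Suppose $L=\sum_eL_e$ has $q=r+z$ edges, with $z>0$. On $\mathbf 1^\perp$, the rank-one matrices $G_e=L^{-1/2}L_eL^{-1/2}$ sum to $I$. The space $H=\{w\in\mathbb R^q:\sum_ew_eL_eV=0\}$ has dimension at least $z$. Set
$$S(w)=\sum_ew_eG_e,\qquad T_\pm=(uI\pm S(w))^{-1},\qquad\eta=\frac{2\sqrt{2dq}}z,\qquad\alpha=\frac{\eta^2}{2d}.$$
Minimize
$$f(w,u)=u+\alpha\operatorname{tr}(T_++T_-)-\eta\|w\|^2/q$$
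over $w\in H\cap[-1,1]^q$ and $u>\|S(w)\|$. The minimum is attained, since $f\to\infty$ at both ends of the range of $u$.

Because $f(0,\eta)=2\eta$, a minimizer has $\|S(w)\|\le3\eta$. Stationarity in $u$ gives $\alpha\operatorname{tr}(T_+^2+T_-^2)=1$, and hence $\operatorname{tr}(T_++T_-)\le2d/\eta$.

The Hessian $\mathcal Q$ of the trace term with respect to $w$ is positive semidefinite, with diagonal entries
$$\mathcal Q_{ee}=2\alpha\sum_\pm\operatorname{tr}(T_\pm G_e)\operatorname{tr}(T_\pm^2G_e).$$
The Cauchy–Schwarz inequality gives
$$\operatorname{tr}\mathcal Q^{1/2}\le\sum_e\sqrt{\mathcal Q_{ee}}\le2\sqrt{d/\eta}.$$
Let $H_0\subset H$ consist of the vectors that vanish wherever $|w_e|=1$. Second-order optimality shows that the quadratic form $\mathcal Q$ is at least $(2\eta/q)I$ on $H_0$. Thus $\mathcal Q$ has at least $\dim H_0$ eigenvalues of size at least $2\eta/q$, and so $\dim H_0\le\sqrt{2dq}/\eta=z/2$.

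Consequently, at least $z/2$ coordinates of $w$ equal $\pm1$. After replacing $w$ by $-w$ if necessary, at least $z/4$ equal $-1$. The Laplacian $\sum_e(1+w_e)L_e$ agrees with $L$ on $V$, lies between $(1\pm3\eta)L$, and has at most $r+3z/4$ edges.

Next, repeat this step while $z>z_0:=400\sqrt{Nr}/\epsilon+200^2N/\epsilon^2$. Since $\eta\le2\sqrt{2N}(\sqrt r/z+1/\sqrt z)$ and $z$ decreases geometrically,
$$\sum_{\text{rounds}}3\eta\le6\sqrt{2N}\big(4\sqrt r/z_0+8/\sqrt{z_0}\big)<\epsilon/2.$$
All intermediate graphs are therefore connected, and the last is an $\epsilon$-subnetwork. It has at most $r+z_0$ edges, which is (4). ∎

**Theorem 1.** *Fix $\tau>0$ and $0<\epsilon\le1/4$. There is $\rho_0$, independent of $N$, with the following property. For $\rho\ge\rho_0$, every $L\in\mathcal L_N(J)$ and every $x(0)$ admit a $\rho$-twin that is an $\epsilon$-subnetwork of $L$ with at most*
$$(1+\epsilon)\,\psi(N,C\ln\rho)$$
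*edges.*

*Proof.* Decrease $\epsilon$ so that $\epsilon$-subnetworks belong to $\mathcal L_N(J^+)$, and put $C'=(1+\epsilon/3)C$. By (F2), $\mathcal R$ has a compact, conjugation-symmetric neighborhood $\mathcal R'$ in the left half-plane with capacity below $C'$.

First, we approximate $Y$. For large even $k$, choose $k/2$ points for $\mathcal R'$ by (F1) and adjoin their conjugates. The corresponding exponentials span a conjugation-invariant space $\mathcal S$ of dimension $k$. By (F4), $\operatorname{dist}(e^{st},\mathcal S)\le ce^{-k/C'}$ for $s\in\mathcal R'$.

On a fixed cycle in $\mathcal R'\setminus\mathcal R$ surrounding $\mathcal R$,
$$Kz_i(t)=\frac1{2\pi\mathrm i}\oint e^{st}K(sI-M_{\lambda_i})^{-1}\xi_i\,ds.$$
Hence $\operatorname{dist}(Kz_i,\mathcal S)\le ce^{-k/C'}\|\xi_i\|$. Projecting the entries of $Y$ onto $\mathcal S$ gives a real signal within $ce^{-k/C'}\|x(0)\|$ of $Y$. Its values lie in a subspace $V\subset\mathbf 1^\perp$ of dimension at most $k$.

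Next, apply Lemma 1 to $V$. The difference $\Delta=X'-X$ satisfies
$$\dot\Delta=\Delta A^\top-L'\Delta F^\top-(L'-L)YB^\top,\qquad\Delta(0)=0.\tag{5}$$
Diagonalizing $L'$ and using uniform stability on $J^+$, we obtain
$$\|\Delta\|_{H^1}\le c\|(L'-L)Y\|_2\le ce^{-k/C'}\|x(0)\|.$$
The two averages coincide. By (2), $L'$ is therefore a $\rho$-twin for some $k=C'\ln\rho+O(1)$.

Finally, if $k<N$, then $\psi(N,k)\ge Nk/2$, so (4) is $(1+o(1))\psi(N,k)$ as $\rho\to\infty$, uniformly in $N$. If $k\ge N$, take $L'=L$ instead. Concavity of $\psi$ gives the claim in both cases. ∎

By Theorem 1, a single transient certifies at most about $C\ln\rho$ edges per agent, however dense the true graph is.

### B. Optimality of the Edge Count

A matching bound needs transients that excite many directions. Define $U_\lambda:\mathbb R^n\to L^2$ by $(U_\lambda\xi)(t)=Ke^{tM_\lambda}\xi$.

**Lemma 2.** *For each $d$ there are $\lambda_1,\dots,\lambda_d\in J$ such that, for independent standard Gaussian $\xi_i$, with probability tending to one as $d\to\infty$,*
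$$\Big\|\sum_i\alpha_iU_{\lambda_i}\xi_i\Big\|_2\ge e^{-d/C-3d^{7/8}}\|\alpha\|\qquad\text{for all }\alpha\in\mathbb R^d.\tag{6}$$

*Proof.* First, choose $s_1,\dots,s_d\in\mathcal R$ maximizing $\prod_{i<j}\chi(s_i,s_j)$. Each $s_i$ maximizes $\prod_{j\ne i}\chi(\cdot,s_j)$ on $\mathcal R$. Thus (F1) and (F4) give
$$\Big\|\sum_i\alpha_ie^{s_it}\Big\|_2\ge ce^{-d/C}\max_i|\alpha_i|\qquad(\alpha\in\mathbb C^d).$$
If $\dim\mathcal S<d$, some nonzero such combination is orthogonal to $\mathcal S$. Hence some $e^{s_it}$ has distance at least $ce^{-d/C}/d$ from $\mathcal S$.

For each $s_i$, pick $\theta\in J$ with $s_i\in\operatorname{spec}M_\theta$, and let $\Theta$ be the set of these values. By observability and compactness, unit eigenvectors $v$ of $M_\theta$ satisfy $|Kv|\ge c$. Consequently,
$$\max_{\theta\in\Theta}\|\Pi_{\mathcal S^\perp}U_\theta\|\ge ce^{-d/C}/d\qquad\text{whenever }\dim\mathcal S<d,\tag{7}$$
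where $\Pi_{\mathcal S^\perp}$ is the orthogonal projection.

Next, for $\boldsymbol\lambda\in\Theta^d$, let $Z(\boldsymbol\lambda)$ be the logarithm of the volume spanned by the $U_{\lambda_i}\xi_i$. The squared volume is a polynomial in the $\xi_i$. Either it vanishes identically, or $Z$ has finite moments of all orders. Repeated use of (7) shows that the second case occurs for some tuple.

In that case, fixing all variables except $\xi_j$ gives $Z=\ln\|T\xi_j\|$, with $T$ linear and almost surely nonzero. If $w$ is a top right singular vector of $T$, then
$$|w^\top\xi_j|\le\|T\xi_j\|/\|T\|\le\|\xi_j\|.$$
The Doob martingale differences of $Z$ therefore have eighth moments bounded in terms of $n$ alone. Burkholder's inequality yields $\mathbb E|Z-\mathbb EZ|^8\le cd^4$, and so
$$\Pr\{|Z-\mathbb EZ|>d^{7/8}\}\le cd^{-3}.\tag{8}$$

Finally, choose $\boldsymbol\lambda\in\Theta^d$ maximizing $\mathbb EZ$, and let $\mathcal S_i$ be the span of the $U_{\lambda_j}\xi_j$ with $j\ne i$. Apply (8) to $\boldsymbol\lambda$ and to all nondegenerate tuples that differ from it in one entry. There are at most $d^2$ tuples in total. Cancelling the volume of the unchanged vectors gives, with probability $1-O(1/d)$,
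$$\operatorname{dist}(U_{\lambda_i}\xi_i,\mathcal S_i)\ge e^{-2d^{7/8}}\max_{\theta\in\Theta}\|\Pi_{\mathcal S_i^\perp}U_\theta\xi_i\|_2\qquad\text{for all }i.$$
Since $\xi_i$ is independent of $\mathcal S_i$, (7) shows that each maximum is at least $ce^{-d/C}/d^3$, except with probability at most $d^{-2}$. The left side of (6) is at least $\|\alpha\|/\sqrt d$ times the smallest of these distances. This proves (6) for large $d$. ∎

We also need to pass from samples to continuous time. Let $\mathcal A$ be any compact set of pairs $(A',F')$ that contains $(A,F)$ and for which $A'-\lambda F'$ is Hurwitz on $J^+$.

**Lemma 3.** *For $0<\delta<1$ there is $\tau_0>0$ such that the following holds for $\tau\le\tau_0$. If $X$ and $X'$ come from agents in $\mathcal A$, graphs in $\mathcal L_N(J^+)$ and initial states of norm at most $M$, then*
$$\|X'-X\|_{H^1}\le cM^\delta\|X'-X\|_\tau^{1-\delta}.$$

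*Proof.* Let $\Lambda$ bound the norms of all the closed-loop matrices, and put $\vartheta=e^{\tau\Lambda}-1$. Choose $\tau_0$ so that $2\vartheta^\delta\le1/2$. Let $f=X'-X$, and let $\nabla$ be the forward difference with step $\tau$. On each trajectory $\nabla$ acts as $e^{\tau A_c}-I$, so
$$\|\nabla^lf\|_\tau\le\min\{2^l\|f\|_\tau,\ cM\vartheta^l\}\le c2^{-l}M^\delta\|f\|_\tau^{1-\delta}.$$
Since $\vartheta<1$, the binomial series gives
$$f((j+\theta)\tau)=\sum_{l\ge0}\binom\theta l\nabla^lf(j\tau),\qquad0\le\theta\le1.$$
The coefficients have modulus at most $1$, and their derivatives in $\theta$ have modulus at most $l$. Hence $\|f\|_{H^1}\le c\sum_l(1+l)\|\nabla^lf\|_\tau$, which proves the claim. ∎

**Theorem 2.** *For $0<\epsilon<1$ there is $\tau_0>0$ with the following property. Fix $\tau\le\tau_0$, and let $N\to\infty$ with $\ln N=o(\ln\rho)$. Eventually there are $L\in\mathcal L_N(J)$ and $x(0)$ for which every $\rho$-twin in $\mathcal L_N(J^+)$ has at least*
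$$(1-\epsilon)\,\psi(N,C\ln\rho)$$
*edges.*

*Proof.* We construct more distinguishable trajectories than sparse graphs can produce.

First, put $k=\min\{N-1,\lfloor(1-\epsilon/2)C\ln\rho\rfloor\}$. Apply Lemma 2 with $d=k$, and fix a realization that satisfies (6) and $\sum_i\|\xi_i\|^2\le N^2$. For $i>k$, set $\lambda_i=a$ and $\xi_i=0$. Realize this spectrum by a Laplacian $L_0$ of the form (1). Define $x(0)$ by (3), with zero average, and keep it fixed. Write $Y^L$ for the signal that a graph $L$ produces from $x(0)$.

Choose an orthonormal basis $w_1,\dots,w_{N'}$ of the space orthogonal to $\mathbf 1$ and to the columns of $X(0)$. We can take its first $k-n$ vectors in $\operatorname{span}(v_1,\dots,v_k)$. By (6) and duality, for $j\le k-n$ there are real $\phi_j\in L^2$ with
$$\int_0^\infty Y^{L_0}\phi_j\,dt=w_j,\qquad\|\phi_j\|_2\le\rho^{1-\epsilon/3}.$$
For $j\le k-n$ and $j<i\le N'$, define
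$$\Phi_{ij}(L)=w_i^\top\int_0^\infty Y^L\phi_j\,dt.$$
The number of these coordinates is $p=(1-o(1))\psi(N,k)$.

Next, we show that $\Phi(\mathcal L_N(J))$ contains $[-h,h]^p$, where $h=1/(4\kappa N^2)$. For $\omega\in[-2h,2h]^p$, let
$$O=\exp\sum_{i,j}\omega_{ij}(w_iw_j^\top-w_jw_i^\top),\qquad L=OL_0O^\top.$$
The exponent is skew-symmetric with norm at most $2Nh$. Thus $\|L-L_0\|\le4Nhb=a/N$, so the weights remain nonnegative and $L\in\mathcal L_N(J)$.

Since $O$ fixes $X(0)$, we have $Y^L=OY^{L_0}$. It follows that
$$|\Phi_{ij}(L)-\omega_{ij}|=|w_i^\top Ow_j-\omega_{ij}|\le2N^2h^2\le h.$$
For a target $g\in[-h,h]^p$, Brouwer's theorem applied to $\omega\mapsto g+\omega-\Phi(L)$ gives a graph with $\Phi(L)=g$.

We now replace $\Phi$ by a polynomial map. For $L'\in\mathcal L_N(J^+)$, functional calculus on $\mathbf 1^\perp$ gives
$$\Phi_{ij}(L')=\sum_{l=1}^nw_i^\top f_{jl}(L')X(0)e_l,\qquad f_{jl}(\lambda)=\int_0^\infty\phi_j(t)Ke^{tM_\lambda}e_l\,dt.$$
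These functions are holomorphic and $O(\rho)$ on a fixed complex neighborhood of $J^+$. Truncating their Chebyshev series at a degree $D=O(\ln\rho)$ leaves an error of at most $1/\rho$ on $J^+$. This defines a map $\tilde\Phi$ of degree at most $D$ in the edge weights.

If $L'$ is a $\rho$-twin of $(L,x(0))$, Lemma 3 with $\delta=\epsilon/12$ gives
$$\|\tilde\Phi(L')-\Phi(L)\|_\infty\le cN\rho^{-\epsilon/4}<\gamma:=\rho^{-\epsilon/5}.\tag{9}$$

Finally, the grid $(2\gamma\mathbb Z)^p\cap[-h,h]^p$ has $G^p$ points, where $\ln G\sim(\epsilon/5)\ln\rho$. Choose a graph for each grid point. Suppose that each has a twin in $\mathcal L_N(J^+)$ with at most $q=\lfloor(1-\epsilon/4)p\rfloor$ edges. By (9), these twins give distinct strict sign patterns of the $p(G-1)$ polynomials $\tilde\Phi_{ij}-\theta$, where $\theta$ ranges over the midpoints of consecutive grid values.

Warren's theorem [15] says that $s\ge q$ real polynomials of degree at most $D$ in $q$ variables have at most $(4eDs/q)^q$ strict sign patterns. There are at most $N^{2q}$ choices of $q$ edges. Hence
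$$G^p\le(4eN^2DpG)^q=G^{q(1+o(1))},$$
which is a contradiction. Since $q\ge(1-\epsilon)\psi(N,C\ln\rho)$ eventually, the theorem follows. ∎

Theorems 1 and 2 identify the exact leading constant. They cover both the sparse regime $\ln N\ll\ln\rho\ll N$ and the dense regime $\ln\rho\asymp N$.

### C. Infer the Agent and the Topology Beyond the Threshold

Let $x(0)$ be standard Gaussian and $\sigma=e^{-\beta N}$. If $\beta<1/C$, Theorem 1 shows that, given $x(0)$, every complete weighted graph in $\mathcal L_N(J)$ is asymptotically indistinguishable from a graph lacking a fraction $(1-\beta C)^2-o(1)$ of its edges.

For $\beta>1/C$, consider the least squares estimator $\widehat A_c=I\otimes\widehat A-\widehat L\otimes\widehat F$ obtained from
$$\min_{(A',F')\in\mathcal A,\ L'\in\mathcal L_N(J^+),\ x'\in\mathbb R^{Nn}}\ \sum_{j=0}^{N^2}\big\|y(j)-e^{j\tau(I\otimes A'-L'\otimes F')}x'\big\|^2.\tag{10}$$
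A minimizer exists by compactness and coercivity in $x'$.

**Theorem 3.** *Let $\beta>1/C$. There are $\tau_0,\gamma>0$ such that, for fixed $\tau\le\tau_0$ and any Laplacians $L$ with the nonzero spectrum supplied by Lemma 2 for $d=N-1$,*
$$\Pr\{\|\widehat A_c-A_c\|\le e^{-\gamma N}\}\to1\qquad(N\to\infty).$$

*Proof.* Choose $\delta\in(0,1)$ with $\beta(1-\delta)>1/C$, and put $\eta=\sigma^{1-\delta}$. We write $\lesssim$ for an inequality that holds up to a fixed power of $N$, with probability tending to one.

Comparing the minimizer with the true parameters gives
$$\sum_{j\le N^2}\|\widehat x(j\tau)-x(j\tau)\|^2\le4\sigma^2\sum_{j\le N^2}\|\upsilon(j)\|^2\lesssim\sigma^2.$$
The average and disagreement components are orthogonal, so each obeys this bound. Both initial states have norm $\lesssim1$, and the disagreement samples after $j=N^2$ contribute $\lesssim e^{-cN^2}$. Lemma 3 gives $\|\widehat X-X\|_{H^1}\lesssim\eta$.

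First, we recover $A$ from the consensus direction, as in [1]. For small $\tau$, the logarithm series recovers $\tau A'$ from $e^{\tau A'}$ throughout $\mathcal A$, and it is Lipschitz there. Since $A$ is cyclic, so is $e^{\tau A}$. Therefore
$$H=\sqrt N\,[\bar x(0),\dots,\bar x((n-1)\tau)]$$
is almost surely invertible, and its law does not depend on $N$. The bound on the averages gives $\|(e^{\tau\widehat A}-e^{\tau A})H\|\lesssim\sigma$. Hence $\|\widehat A-A\|\lesssim\eta$. Subtracting the equations (3) for the two systems now yields
$$\|E\|_2\lesssim\eta,\qquad E:=\widehat LX\widehat F^\top-LXF^\top.\tag{11}$$

Next, we recover $F$ up to scale. Define
$$\Gamma(t,t')=X(t)^\top LX(t')=\sum_i\lambda_iz_i(t)z_i(t')^\top,\qquad\mathcal T(Z)=Z\Gamma F^\top-F\Gamma Z^\top.$$
The linear map $\mathcal T$ takes values in $L^2(dt\,dt')$ and annihilates $F$. Because $\widehat L$ is symmetric, (11) can be substituted on either side of $\widehat FX(t)^\top\widehat LX(t')\widehat F^\top$. Comparing the two results gives $\|\mathcal T(\widehat F)\|\lesssim\eta$.

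For $n>1$, let $g$ be the Gram determinant of $\mathcal T$ on $F^\perp$. With $\xi_2,\dots,\xi_{N-1}$ fixed, $g$ is a polynomial in $\xi_1$ of degree at most $4(n^2-1)$. Its homogeneous part of that degree is obtained by keeping only $i=1$ in $\Gamma$.

This part is nonzero. Indeed, for $\xi_1=B$ the vectors $z_1(t)$ span $\mathbb R^n$. A kernel element $Z$ then satisfies $F\otimes Z=Z\otimes F$, so it is a multiple of $F$.

By compactness in $\lambda_1$, the coefficient norm of $g$ is bounded below by a positive constant. The Carbery–Wright inequality [16] states that a polynomial $g$ of degree at most $D$ in a Gaussian vector satisfies $\Pr\{|g|\le\theta(\mathbb Eg^2)^{1/2}\}\le cD\theta^{1/D}$. Thus $g\ge1/N$ with probability tending to one. As $\|\mathcal T\|\lesssim1$, there is a scalar $\alpha$ with
$$\|\widehat F-\alpha F\|\lesssim\eta.$$
For $n=1$ this conclusion is trivial.

Finally, (11) gives $\|(\alpha\widehat L-L)Y\|_2\lesssim\eta$. The rows of $\alpha\widehat L-L$ lie in $\mathbf 1^\perp$, so (6) implies
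$$\|\alpha\widehat L-L\|\lesssim\eta\,e^{N/C+3N^{7/8}}.$$
All three errors are exponentially small, and hence so is $\|\widehat A_c-A_c\|$. ∎

By (1), Theorem 3 applies to some complete weighted graphs. The threshold $\beta=1/C$ is therefore sharp for fast sampling, and not knowing the agent does not move it. We make no claim that (10) can be solved efficiently.

**Remark 2.** Some condition on the spectrum is necessary. For the complete graph with equal weights, $Y$ stays in the column space of $X(0)$. Lemma 1 then gives a subnetwork with $O(N)$ edges and exactly the same trajectory.

## IV. Inference Limits Under LQ Optimality

We now allow any number of inputs and drop controllability and observability.

### A. Conditions of Optimal LQ Control

Put $\tilde A=I_N\otimes A$ and $\tilde B=I_N\otimes B$. Following [1], a law that achieves consensus is *LQ-optimal* if there are $P,Q\succeq0$ and $R\succ0$ with
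$$\tilde A^\top P+P\tilde A-P\tilde BR^{-1}\tilde B^\top P+Q=0,\qquad R(L\otimes K)=\tilde B^\top P.\tag{12}$$
No structure is imposed on these matrices.

We call the agent *optimal at $a$* if $M_a$ is Hurwitz and there are $P_0,Q_0\succeq0$ and $R_0\succ0$ with
$$A^\top P_0+P_0A-a^2K^\top R_0K+Q_0=0,\qquad B^\top P_0=aR_0K.\tag{13}$$
The next lemma records standard arguments [9], [10].

**Lemma 4.** *If the law is LQ-optimal on a connected graph with smallest nonzero eigenvalue $a$, the agent is optimal at $a$. Conversely, suppose the agent is optimal at $a$. Then $M_\lambda$ is Hurwitz for all $\lambda>a/2$, and the law is LQ-optimal for every $L\in\mathcal L_N([a,b])$.*

*Proof.* Compressing (12) by $v\otimes I$, where $Lv=av$ and $\|v\|=1$, gives (13).

Conversely, (13) implies
$$M_\lambda^\top P_0+P_0M_\lambda=-Q_0-a(2\lambda-a)K^\top R_0K.\tag{14}$$
For $\lambda>a/2$, an eigenvector of $M_\lambda$ whose eigenvalue has nonnegative real part must therefore lie in $\ker K$. It would be an eigenvector of $M_a$ with the same eigenvalue, which is impossible. Finally, (12) holds with
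$$P=L\otimes P_0/a,\qquad R=I\otimes R_0,\qquad Q=L\otimes Q_0/a+(L^2-aL)\otimes K^\top R_0K.\qquad∎$$

### B. A Sharp Bound for All Optimal Agents

Define
$$C_0(\kappa)=\operatorname{cap}[a/2,\,b-a/2]=\frac2{\pi^2}\,\mu\Big(\frac1{2\kappa-1}\Big)<\frac2{\pi^2}\ln(8\kappa).$$

**Theorem 4.** *Let the agent be optimal at $a$. There is $c_*\ge2$, depending only on the agent, $a$ and $\tau$, with the following property. For all $N$, $b>a$, $L\in\mathcal L_N([a,b])$, $x(0)$, $\rho\ge1$ and $0<\epsilon\le1/4$, some $\epsilon$-subnetwork of $L$ is a $\rho$-twin whose number of edges is at most (4), with*
$$k=n\big\lceil C_0(\kappa)\ln(c_*\kappa\rho)\big\rceil.$$

*Proof.* The idea is to use the Riccati equation to dominate the Gramian of the transient by that of $n$ first-order experiments. Constants in this proof do not depend on $b$. By changing input coordinates, assume $R_0=I$.

First, work on $\mathbf 1^\perp$, and put $H=L-(a/2)I$ and $W=\int_0^\infty YY^\top dt$. Equations (3) and (13) give
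$$\frac d{dt}\big(XP_0X^\top\big)=-XQ_0X^\top-a\big(HYY^\top+YY^\top H\big).$$
Integration shows that
$$HW+WH\preceq Z:=X(0)P_0X(0)^\top/a,\qquad\operatorname{rank}Z\le n.$$
Since $H\succeq(a/2)I$, it follows that
$$W\preceq\overline W:=\int_0^\infty e^{-tH}Ze^{-tH}dt,\qquad\operatorname{tr}\overline W\le\|P_0\|\,\|x(0)\|^2/a^2.$$

Next, for $r_p(s)=(s-p)/(s+p)$ with $p>0$, the identity $H\overline W+\overline WH=Z$ gives
$$\overline W-r_p(H)\overline Wr_p(H)=2p(H+pI)^{-1}Z(H+pI)^{-1}.$$
As in [5], [6], let $r$ be a product of $l$ such factors, chosen by (F3). By telescoping, $\overline W-r(H)\overline Wr(H)$ has rank at most $nl$. Let $V$ be its range. Then
$$\|\Pi_{V^\perp}Y\|_2^2\le\|r(H)\|^2\operatorname{tr}\overline W\le4e^{-2l/C_0}\operatorname{tr}\overline W.$$
Lemma 1 supplies an $\epsilon$-subnetwork with $\|(L'-L)Y\|_2\le c\kappa e^{-l/C_0}\|x(0)\|$.

Finally, we bound the gain of (5) independently of $b$. Each mode has the form $\dot e=M_\lambda e+Bw$, with $e(0)=0$ and $\lambda\ge3a/4$. Integrating the derivative of $e^\top P_0e$ and using (14) gives
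$$(\lambda-a/2)\|Ke\|_2\le\|w\|_2.$$
Write $\dot e=M_ae+B(w-(\lambda-a)Ke)$. Since $|\lambda-a|\le\lambda-a/2$, the input of this fixed stable system has norm at most $2\|w\|_2$. Hence $\|e\|_{H^1}\le c\|w\|_2$.

By (2), $\|x'-x\|_\tau\le c_*\kappa e^{-l/C_0}\|x(0)\|$. Taking $l=\lceil C_0\ln(c_*\kappa\rho)\rceil$ completes the proof. ∎

Theorem 4 allows $\kappa$ to grow with $N$. For a fixed optimal agent, if $\kappa$ and the SNR are polynomial in $N$, every network is indistinguishable from one with $O(N\ln^2N)$ edges. If the agent is also optimal at $(1-\epsilon)a$, Lemma 4 shows that the twin is LQ-optimal too. Knowing that the controller is optimal then does not help the observer exclude the twin.

It remains to show that the constant $nC_0(\kappa)$ cannot be lowered.

**Theorem 5.** *Among controllable and observable single-input agents of order $n$ that are optimal at $a$,*
$$\max C=nC_0(\kappa).$$
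*The maximum is attained by $A=S+\frac a2BB^\top$ and $K=B^\top$, whenever $S^\top=-S$ and $(S,B)$ is controllable.*

*Proof.* Comparing Theorems 2 and 4 in the regime $\ln N\ll\ln\rho\ll N$ gives $C\le nC_0$.

The stated agents are controllable and observable. They satisfy (13) with $P_0=aI$, $Q_0=0$ and $R_0=1$, and $M_a=S-\frac a2BB^\top$ is Hurwitz. By controllability,
$$B^\top(sI-S)^{-1}B=\sum_{j=1}^n\frac{r_j}{s-\mathrm i\omega_j},$$
with $r_j>0$ and distinct real $\omega_j$. The real part of this function has the sign of $\operatorname{Re}s$. Therefore $g(s)=-1/(B^\top(sI-S)^{-1}B)$ is a proper map of degree $n$ from the left half-plane onto the right half-plane. Its Blaschke factorization reads
$$\chi(g(s),w)=\prod_{g(s')=w}\chi(s,s'),$$
with preimages counted by multiplicity.

Moreover, $\mathcal R=g^{-1}([a/2,b-a/2])$. Lift the equilibrium measure of this interval to $\mathcal R$ by giving each preimage a share $1/n$. By the factorization, the lifted measure has energy $1/(nC_0)$. Hence $C\ge nC_0$. ∎

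These extremal agents have $Q_0=0$, so their gain $aK$ is the minimum-energy stabilizing feedback.

## V. Examples

We first show that optimality is essential in Theorem 5. Consider the agent $\ddot q+2\zeta\dot q=u$ with position feedback $K=[1\ \ 0]$, where $0<\zeta<\sqrt a$. Its root locus consists of two segments of the line $\operatorname{Re}s=-\zeta$, each of length at least $\sqrt b-\sqrt a$.

For two points of this line at distance $y$, we have $\ln(1/\chi)=\frac12\ln(1+4\zeta^2/y^2)$. The integral of this function over $y\in\mathbb R$ is $2\pi\zeta$. The uniform measure on $\mathcal R$ therefore gives
$$C\ge\frac{\sqrt b-\sqrt a}{\pi\zeta}.$$
This is unbounded as $\zeta\to0$, with $n=2$ and $J$ fixed.

The threshold $C\ln\rho=N$ corresponds to $20/(C\ln10)$ decibels of SNR per agent. For $J=[1,4]$, the formulas give the following values.

| Agent | Capacity $C$ | Decibels per agent |
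|---|---|---|
| Single integrator | $\le0.57$ | $\ge15$ |
| Any optimal single-input agent, $n=2$ | $\le1.36$ | $\ge6.3$ |
| Any optimal single-input agent, $n=3$ | $\le2.03$ | $\ge4.2$ |
| Damped agent above, $\zeta=0.01$ | $\ge31.8$ | $\le0.28$ |

These are asymptotic slopes, not simulation results. The constant in Lemma 1 has not been optimized for small networks.

## VI. Conclusion

For controllable and observable single-input agents on undirected graphs, the Green capacity of the root locus bounds the number of edges that one noisy transient can certify. Under fast sampling and the spectral conditions above, it gives both the sharp edge count and the sharp threshold for recovering the agent together with the graph. LQ optimality caps this constant at $nC_0(\kappa)$, whereas lightly damped agents can make it arbitrarily large.

Three questions remain open: the exact constant at a fixed slow sampling period, the exact constant for a given multi-input agent, and the extension to directed graphs.
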